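# Identifying Convex Time-varying Costs in LQG Games Can Take Doubly Exponentially Many Demonstrations

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how accurately the input weights of a finite-horizon linear quadratic Gaussian game can be recovered from its Nash gains. State weights are positive semidefinite, input weights are diagonal, and one input weight per stage is normalized to one. Suppose that the closed loop is invertible and that the exact gains identify the input weights. We prove that a gain error $\epsilon$ causes a weight error $\mathcal O(\epsilon^{2^{-\bar d}})$, where $\bar d=\lceil (n_u-1)(T-2)/2\rceil$, $T\ge3$ is the horizon and $n_u\ge2$ is the number of inputs per player. For two or three inputs, an explicit game with five states per player shows that this exponent is exact. For every $n_u\ge2$ and even $T\ge6$, we also give two games that no estimator can both handle to constant accuracy with fewer than $2^{2^{\Omega(T)}}$ trajectories. This holds even if any admissible cost that reproduces the gains is accepted as correct.

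**Index Terms**—Game theory; Identification; Sample complexity; Semidefinite programming.

## I. Introduction

A robot that shares its workspace with other agents needs to know what they optimize. Their priorities change during a maneuver, so a useful model has a finite horizon and time-varying costs. The question is then how many recorded interactions are needed to learn these costs.

Recovering a cost from a single optimal controller goes back to Kalman [1], and convex formulations are available [2]. Statistical consistency [3] and perturbation bounds under conditioning assumptions [4] are known for time-invariant weights. For games, [5] describes the costs that generate a stationary equilibrium.

The closest work is by Ren and Kamgarpour [6], who identify time-varying costs in finite-horizon linear quadratic Gaussian (LQG) games. They show that a policy error $\epsilon$ causes a cost error $\mathcal O(\epsilon)$, so that $\mathcal O(\epsilon^{-2}\log\delta^{-1})$ trajectories suffice. Their program imposes entrywise bounds on the weights, and their theorem assumes that its active set does not change. The sequel [7] characterizes the costs with the constraint $Q_t\succeq0$, computes them under linear constraints that imply it, and builds a transfer guarantee on the $\mathcal O(\epsilon)$ bound. Lower bounds for related problems include polynomial sample complexity for tabular inverse reinforcement learning [8] and the rate $n^{-1/2}$ for regular inverse mean-field games [9].

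We ask whether the linear bound extends to the whole class $Q_t\succeq0$. It does not. Our contributions, for diagonal input weights normalized at each stage, are the following.

- If the closed loop is invertible and the input weights are identifiable, a semidefinite program recovers them with Hölder exponent $2^{-\lceil (n_u-1)(T-2)/2\rceil}$, for any number of players and states (Theorem 1).
- This exponent is exact for $n_u\in\{2,3\}$ and every $T\ge3$. In the example, all data are bounded independently of $T$, and no $Q_t$ changes rank (Theorem 2).
- For even $T\ge6$, every estimator needs doubly exponentially many trajectories on one of two explicit games (Theorem 3). With two inputs and $T=20$, an accuracy of $1/24$ at confidence $95\%$ takes more than $10^{152}$ trajectories.

These results do not contradict [6], whose constraint set is polyhedral. They limit what any method can achieve on the semidefinite cone.

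Our main tool is facial reduction [10]. Sturm [11] showed that a linear matrix inequality loses at most one square root per reduction step, and that a chain of squares attains this loss; see also [12]. Degenerate inequalities are known to arise in $H_\infty$ control [13]. The new points here are that such a chain fits into the Riccati recursion of a system of fixed dimension, and that each square root except the last uses up two unknown weights.

*Notations:* We write $[a]=\{1,\dots,a\}$, $[a]^-=\{0,\dots,a-1\}$ and $\|x\|_P^2=x^\top Px$, and we identify symmetric matrices with quadratic forms. The vectors $e_j$ are the standard basis, $\mathbf 1$ is an all-ones vector, and $\dagger$ is the pseudoinverse. The norm of a collection of matrices is their largest spectral norm. Constants in $\mathcal O(\cdot)$ may depend on the game.

## II. Problem Formulation

We use the model of [6]. Player $i\in[N]$ has input $u^i_t\in\mathbb R^{n_u}$ and minimizes

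$$\mathbb E\sum_{t=0}^{T-1}\Big(\|x_{t+1}\|^2_{Q^i_{t+1}}+l^{i\top}_{t+1}x_{t+1}+\|u^i_t\|^2_{R^i_t}\Big),\qquad x_{t+1}=A_tx_t+\sum_{j=1}^NB^j_tu^j_t+w_t .$$

The dynamics are known, and $x_0\in\mathbb R^{n_x}$ and $w_t$ are Gaussian. A feedback Nash equilibrium has the form $u^i_t=-K^i_tx_t-\alpha^i_t$ [14]. The gains $K=\{K^i_t\}$ do not depend on the linear terms, so we work with gains only. Our examples have $l=0$ and $\alpha=0$. Throughout, $T\ge3$ and $n_u\ge2$.

**Assumption 1.** The matrix $F_t=A_t-\sum_jB^j_tK^j_t$ is invertible for every $t\in[T]^-$.

We fix a player $i$ and drop its index. It faces the drift $\bar A_t=A_t-\sum_{j\ne i}B^j_tK^j_t=F_t+B_tK_t$.

**Definition 1.** Weights $R=\{R_t\}$ are *normalized* if each $R_t$ is diagonal with $(R_t)_{11}=1$. A cost $(Q,R)$ is *admissible* if $R$ is normalized, $R_t\succ0$ and $Q_t\succeq0$. It is *consistent* with $K$ if

$$R_tK_t=B_t^\top P_{t+1}F_t\quad(t\in[T]^-),\qquad P_t=Q_t+S_t\quad(t\in[T-1]),\tag{1}$$

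where $P_T=Q_T$ and $S_t=F_t^\top P_{t+1}F_t+K_t^\top R_tK_t$. The gains *identify* the weights $R^*$ if admissible consistent costs exist and all of them have $R=R^*$.

For admissible costs, (1) says that $K_t$ is the player's best-response gain. Thus $K$ is an equilibrium exactly when every player's cost is consistent with it.

Some normalization at each stage is needed. Multiplying $(P_{t+1},R_t)$ by a positive nonincreasing sequence preserves both (1) and $Q_t\succeq0$, so no policy determines a common scale across time. The normalized weights do affect predictions. If the dynamics change so that two inputs act in the same direction, then by (1) their gains are in the inverse ratio of their weights.

**Problem 1.** Suppose that $K^*$ identifies $R^*$. How accurately can the weights be recovered from gains near $K^*$, or from finitely many trajectories?

### A. A matrix inequality for the input weights

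Let $L_t=K_tF_t^{-1}$ and $\Gamma_t=L_tB_t$. Along a noise-free trajectory $x_{t+1}=\bar A_tx_t+B_tu_t$, define

$$\varphi_t(R)=(u_t+K_tx_t)^\top R_t(I+\Gamma_t)(u_t+K_tx_t)-\|u_t\|^2_{R_t}.$$

If (1) holds, then $B_t^\top P_{t+1}=R_tL_t$, so $R_t\Gamma_t=B_t^\top P_{t+1}B_t$ is symmetric. Completing the square gives

$$\varphi_t(R)=\|x_{t+1}\|^2_{P_{t+1}}-\|x_t\|^2_{S_t},\qquad \sum_{t=0}^{T-1}\varphi_t(R)=\sum_{t=1}^T\|x_t\|^2_{Q_t}-\|x_0\|^2_{S_0}.\tag{2}$$

Let $H_K(R)$ be the quadratic form $u\mapsto\sum_t\varphi_t(R)$ with $x_0=0$. It is linear in $R$. By (2), every admissible consistent cost satisfies $H_K(R)\succeq0$, a finite-horizon version of Kalman's inequality [1].

We rewrite $\varphi_t$ when $\Gamma_t$ is symmetric positive semidefinite and $\operatorname{range}L_t\subseteq\operatorname{range}\Gamma_t$. Put

$$y_t=(\Gamma_t^\dagger)^{1/2}L_tx_{t+1},\qquad v_t=(I+\Gamma_t)^{-1/2}(\Gamma_t^\dagger)^{1/2}L_t\bar A_tx_t.$$

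With $\xi=L_t\bar A_tx_t$, we have $K_tx_t=(I+\Gamma_t)^{-1}\xi$ and $y_t=(\Gamma_t^\dagger)^{1/2}\xi+\Gamma_t^{1/2}u_t$. If $R_t$ commutes with $\Gamma_t$, then

$$\varphi_t(R)=y_t^\top R_ty_t-v_t^\top R_tv_t,\tag{3}$$

because both sides equal $u_t^\top R_t\Gamma_tu_t+2u_t^\top R_t\xi+\xi^\top R_t(I+\Gamma_t)^{-1}\xi$.

### B. Weight identification program

Given gains $\widehat K$, we minimize over normalized $R$ the convex residual

$$\rho_{\widehat K}(R)=\min\big\{\rho\ge0:\ H_{\widehat K}(R)\succeq-\rho I,\ \ \|R_t\widehat\Gamma_t-\widehat\Gamma_t^\top R_t\|\le\rho\ \ \forall t\big\}.\tag{4}$$

This is a semidefinite program. The weights of any admissible cost consistent with $\widehat K$ have residual zero, so they are minimizers.

## III. Hölder Error Bound for the Identified Weights

**Theorem 1.** *Let $K^*$ satisfy Assumption 1 and identify $R^*$. Let $\bar d=\lceil(n_u-1)(T-2)/2\rceil$. There are $c,\epsilon_0>0$, depending on the game, such that if $\|\widehat K-K^*\|\le\epsilon\le\epsilon_0$, then (4) has a minimizer, and every minimizer satisfies*

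$$\|\widehat R-R^*\|\le c\,\epsilon^{2^{-\bar d}}.$$

No active-set assumption is needed, and the exponent does not depend on $N$ or $n_x$. When regression estimates the gains to accuracy $\epsilon$ from $\mathcal O(\epsilon^{-2}\log\delta^{-1})$ trajectories, as in [6, Lemma 1], a small weight error $s$ is reached with $\mathcal O(s^{-2^{\bar d+1}}\log\delta^{-1})$ trajectories.

### A. Reduction to a causal contraction

Fix an admissible consistent cost $(Q^*,R^*)$, and rescale the inputs so that $R^*=I$. Then $L_t=B_t^\top P^*_{t+1}$ and $\Gamma_t=B_t^\top P^*_{t+1}B_t\succeq0$ have the same range, so (3) applies.

Join two inputs of stage $t$ if the corresponding entry of $\Gamma_t$ is nonzero, and call the connected components *groups*. A diagonal matrix commutes with $\Gamma_t$ exactly when it is constant on each group. A group is *free* if it does not contain the first input of its stage. For a set $\mathcal G$ of free groups, let $\mathcal E(\mathcal G)$ be the space of diagonal matrices $E=\operatorname{diag}(E_0,\dots,E_{T-1})$ that are constant on each group and vanish outside $\mathcal G$.

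Take $x_0=0$. Choosing the inputs one stage at a time, we can give $y=(y_t)$ any value in $\mathcal Y=\bigoplus_t\operatorname{range}\Gamma_t$, with $\|u\|=\mathcal O(\|y\|)$. Since $\|y\|^2-\|v\|^2\ge0$ by (2) and (3), we have $v=Wy$ for a linear contraction $W$ on $\mathcal Y$.

The map $W$ is strictly causal. Indeed, if $y$ vanishes before stage $t$, we may take $u=0$ before stage $t$, and then $v$ vanishes up to and including stage $t$.

For $E\in\mathcal E(\mathcal G)$, the form $H_{K^*}(I+E)$ is represented on $\mathcal Y$ by

$$H_0+h(E),\qquad H_0=I-W^\top W\succeq0,\qquad h(E)=E-W^\top EW.$$

Let $\mathcal U=\ker H_0$. A *certificate* for $\mathcal G$ is a matrix $Y$ with columns in $\mathcal U$ such that

$$\|Y_g\|_F=\|(WY)_g\|_F\qquad\text{for all }g\in\mathcal G,\tag{5}$$

where the subscript selects the rows in $g$. Its *support* is the set of $g\in\mathcal G$ with $Y_g\ne0$.

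### B. Proof of the error bound

We use three lemmas, proved in Appendices A and B under the hypotheses of Theorem 1.

**Lemma 1.** *Every nonempty set of free groups has a certificate with nonempty support.*

**Lemma 2.** *If the groups in $\mathcal G$ contain at least two inputs in total, then $\mathcal G$ has a certificate whose support contains at least two inputs.*

**Lemma 3.** *Fix a certificate for $\mathcal G$. Let $E\in\mathcal E(\mathcal G)$ and $\mu\ge0$ range over bounded sets. If $H_0+h(E)\succeq-\mu I$, then the entries of $E$ on the support are $\mathcal O(\sqrt\mu)$.*

*Proof of Theorem 1.* First, no free group lies at stage $0$ or $T-1$. Strict causality gives $(Wy)_0=0$ for all $y$. It also gives $y_{T-1}=0$ for $y\in\mathcal U$, since then $y=W^\top Wy$. A group at either stage is therefore never in a support, and Lemma 1 applied to that group alone shows that it is not free. Hence the free groups contain at most $(n_u-1)(T-2)$ inputs.

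Next, let $R$ be normalized and lie in a bounded set, and put $\rho=\rho_{K^*}(R)$. The symmetry constraint in (4) puts $R-I$ within $\mathcal O(\rho)$ of some $E\in\mathcal E(\mathcal G)$, where $\mathcal G$ is the set of all free groups. Thus $H_0+h(E)\succeq-\mu I$ with $\mu=\mathcal O(\rho)$.

Take a certificate from Lemma 2, or from Lemma 1 if only one input is left. By Lemma 3, setting $E$ to zero on its support changes $E$ by $\mathcal O(\sqrt\mu)$. Remove the support from $\mathcal G$, replace $\mu$ by $\mathcal O(\sqrt\mu)$, and repeat. The certificates do not depend on $R$, and $\mathcal G$ is empty after at most $\bar d$ steps. Undoing the rescaling changes only constants, so on bounded sets

$$\|R-R^*\|=\mathcal O\big(\rho_{K^*}(R)^{2^{-\bar d}}\big).\tag{6}$$

Finally, $|\rho_{\widehat K}-\rho_{K^*}|=\mathcal O(\epsilon)$ on the unit ball around $R^*$. The set of normalized $R$ with $\rho_{\widehat K}(R)\le\rho_{\widehat K}(R^*)$ is closed, is convex, and contains $R^*$. By (6), its part in that ball lies within $\mathcal O(\epsilon^{2^{-\bar d}})$ of $R^*$. For small $\epsilon$ this radius is below one, so by convexity the whole set lies there. The set is therefore compact, and it contains all minimizers. ∎

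If every $Q^*_t$ is positive definite, then $\mathcal U=\{0\}$ by (2). Lemma 1 then excludes free groups, and the proof gives exponent one. The loss of accuracy therefore requires singular state weights, which arise whenever a cost ignores some state coordinate.

## IV. Lower Bounds

Let

$$d=\lceil(T-2)/2\rceil\ \text{ if }n_u=2,\qquad d=T-2\ \text{ if }n_u\ge3.$$

Thus $d=\bar d$ for $n_u\in\{2,3\}$.

**Theorem 2.** *For all $N\ge1$, $n_u\ge2$ and $T\ge3$, there is a game with $n_x=5N$ whose equilibrium gains $K^*$ identify $R^*=I$, and for which the following hold for every $s\in(0,1/6]$.*

*(a) Some admissible cost of player 1 with $\|R_1-I\|=s$ yields equilibrium gains $K^a$ with*
$$\|K^a-K^*\|\le(3s)^{2^d}.$$

*(b) Suppose that $d\ge2$, and that $T$ is even if $n_u=2$. Some admissible cost of player 1 yields equilibrium gains $K^b$ with*
$$\|K^b-K^*\|^2\le3\,(3s)^{2^d-1},$$
*and every admissible cost of player 1 consistent with $K^b$ has $\|R-I\|\ge s/2$.*

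*All these games satisfy Assumption 1 and have a unique equilibrium. They share their dynamics, with $\|B^i_t\|=1$ and the singular values of $A_t$ in $[1/2,\sqrt2]$. Their costs satisfy $\|Q_t\|\le2$ and $\|R_t-I\|\le1/6$, and the rank of each $Q_t$ is the same in all of them.*

Part (a) shows that the exponent of Theorem 1 is exact for $n_u\in\{2,3\}$. Fixing the ranks of the $Q_t$, the natural analogue of fixing the active set, does not improve it.

Part (a) leaves open whether a rule could choose a cost consistent with $K^a$ whose weights are close to $R^*$. Part (b) excludes this for $K^b$. Any rule that returns an admissible consistent cost, whenever one exists, has Hölder exponent at most $2/(2^d-1)$ at $K^*$.

### A. The dynamics

We describe one player with state in $\mathbb R^5$. For $N>1$, we take uncoupled copies and change only the cost of player 1. The equations for the equilibrium gains are then block diagonal with positive definite blocks, so the equilibrium is unique. The arguments below also cover candidate costs that depend on the other players' states, because these states stay at zero when $x_0=0$.

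The vectors $e_1$ and $b_\pm=(e_2+e_4)/2\pm e_3/\sqrt2$ are orthonormal. We divide the stages into consecutive *rounds* $0,\dots,d+1$.

- Round $0$ is stage $0$, with $B_0=e_1\mathbf 1^\top/\sqrt{n_u}$.
- If $n_u\ge3$, each round $k\in[d]$ is one stage, with $B_t=[\,e_1\mathbf 1^\top/\sqrt{n_u-2},\ b_+,\ b_-]$.
- If $n_u=2$, each round $k\in[d]$ has two stages, with $B_t=[e_1,b_+]$ and then $B_t=[e_1,b_-]$. For odd $T$, round $1$ has only the first of these.
- Round $d+1$ is stage $T-1$, with $B_{T-1}=e_3\mathbf 1^\top/\sqrt{n_u}$.

For $z\in\mathbb R^5$, define

$$Cz=(z_4/2,\ z_1,\ z_2,\ z_3/2,\ z_5),\qquad C'z=(z_4/2,\ z_1,\ z_2,\ z_5/2,\ z_3).$$

Let $C_t=C$ at the first stage of each round, except that round $2$ uses $C'$ when $d\ge2$. Let $C_t=I$ at second stages. Each $\Pi_t=B_tB_t^\top$ is an orthogonal projector, and we set

$$\Lambda_t=(I+\Pi_t)^{1/2}=I+(\sqrt2-1)\Pi_t,\qquad A_t=\Lambda_tC_t.$$

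The input can thus place $x_{t+1}$ at any point of $C_tx_t+\operatorname{range}B_t$.

### B. A family of costs

The family has parameters $s\in[0,1/6]$ and $\eta\ge0$. Put $\sigma_0=0$ and $\sigma_1=s$. For $k\in[d]$, define

$$p_k=\frac{\sigma_k^2}{3+4\sigma_{k-1}-2\sigma_k},\qquad \beta_k=\sigma_k+p_k,\qquad \sigma_{k+1}=-p_k-\frac{\beta_k^2}{3/4-p_k}.\tag{7}$$

If $|\sigma_{k-1}|,|\sigma_k|\le1/6$, then $0\le p_k\le\sigma_k^2/2\le1/72$ and $\beta_k^2\le1.2\,\sigma_k^2$. Hence $|\sigma_{k+1}|\le3\sigma_k^2$, and induction gives

$$|\sigma_k|\le\tfrac13(3s)^{2^{k-1}}\le\tfrac16.\tag{8}$$

Let $a_k=1-p_k$ and $r_k=1+\sigma_k=a_k+\beta_k$. Define the positive definite forms

$$V_0(z)=z_1^2+2z_2^2+z_3^2+z_4^2+2z_5^2,$$
$$V_k(z)=z_1^2+a_k(z_2^2+z_4^2)+2\beta_kz_2z_4+r_kz_3^2+(1+s)z_5^2,\qquad k\in[d].$$

They satisfy $V_k\preceq2I$ and $V_ke_1=e_1$, and $V_kb_\pm=r_kb_\pm$ for $k\ge1$. Put $f=e_2+\eta e_5$ and

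$$\kappa=f^\top V_d^{-1}f=\frac1{1-p_d-\beta_d^2/a_d}+\frac{\eta^2}{1+s}.$$

Since $p_d+\beta_d^2/a_d\le2\sigma_d^2\le1/18$, the first term lies between $1$ and $1+3\sigma_d^2$. By (8),

$$0\le\kappa-1\le\tfrac13(3s)^{2^d}+\frac{\eta^2}{1+s}.\tag{9}$$

In round $k\in[d]$, the inputs along $b_\pm$ get weight $r_k$. All other inputs get weight one. The state weights are zero at second stages, and otherwise

$$\begin{aligned}
Q_t(z)&=V_{k-1}(z)-V_k(C_tz)&&\text{at the first stage $t$ of round }k\in[d],\\
Q_{T-1}(z)&=V_d(z)-(f^\top z)^2/\kappa,\\
Q_T(z)&=(z_3+\sqrt2\,\eta z_5)^2/(2\kappa-1).
\end{aligned}$$

**Lemma 4.** *This cost is admissible, and the ranks of the $Q_t$ do not depend on $(s,\eta)$. Its optimal gains satisfy Assumption 1 and are*

$$K_t=\frac{B_t^\top C_t}{\sqrt2}\quad(t\le T-2),\qquad K_{T-1}=\frac{\mathbf 1f^\top}{\kappa\sqrt{2n_u}}.\tag{10}$$

*Moreover, $F_t=\Lambda_t^{-1}C_t$ for $t\le T-2$, and $S_{T-1}=ff^\top/\kappa$.*

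The proof is in Appendix C. Only the last gain depends on $(s,\eta)$. A change of size $s$ in the first round is absorbed by a change of order $s^2$ in the second, of order $s^4$ in the third, and so on.

### C. Proof of Theorem 2

The base game is $s=\eta=0$, for which $R^*=I$ and $\kappa=1$. By (10), every member of the family satisfies

$$\|K-K^*\|^2\le\tfrac12\big((\kappa-1)^2+\eta^2\big).\tag{11}$$

*Necessary conditions.* Let $(Q,R)$ be any admissible cost consistent with the gains (10). Suppose that two columns of $B_t$ are equal. The corresponding rows of $K_t$ are equal and nonzero, so (1) forces the two weights to be equal. Hence $R_0=R_{T-1}=I$, and all inputs along $e_1$ have weight one.

For $t\le T-2$, we have $L_t=B_t^\top$, and $\Gamma_t=B_t^\top B_t$ is a projector. Thus (3) reads

$$\varphi_t(R)=\|B_t^\top x_{t+1}\|^2_{R_t}-\|B_t^\top C_tx_t\|^2_{R_t}.\tag{12}$$

At the last stage, $\varphi_{T-1}$ depends only on $K_{T-1}$ and $R_{T-1}=I$. We may therefore evaluate it by (2) with the cost of Lemma 4, which gives

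$$\min_{u_{T-1}}\varphi_{T-1}(R)=-(f^\top x_{T-1})^2/\kappa.\tag{13}$$

*The base weights are identified.* Let $(Q,R)$ be admissible and consistent with $K^*$, and suppose that $R\ne I$. Let $t$ be the latest stage with $R_t\neq I$. It lies in some round $k\in[d]$ and has an input along some $b\in\{b_+,b_-\}$ with weight $r\ne1$.

Define an input sequence $\bar u$ as follows. It keeps the state at zero and then moves it to $e_1$ at the last stage of round $k-1$. In round $k$ it takes $x_{\tau+1}=C_\tau x_\tau$, so the state is $e_2$. In round $k+1$ it cancels the arriving vector $e_3=(b_+-b_-)/\sqrt2$, and afterwards the state stays at zero.

By (12) and (13), these three rounds contribute $1$, $0$ and $-1$. This holds for both $H_{K^*}(R)$ and $H_{K^*}(I)$, since the weights after stage $t$ equal one. Both forms are positive semidefinite, so $\bar u$ lies in both kernels.

Now evaluate the bilinear form of $H_{K^*}(R)-H_{K^*}(I)$ at $\bar u$ and a unit impulse on the input $b$ at stage $t$. Earlier stages do not contribute because the impulse response is zero there. Later stages do not contribute because their weights equal one. By (12), the value is $(r-1)\,b^\top e_2=(r-1)/2\ne0$, a contradiction.

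*Part (a).* Take $\eta=0$. The weight of $b_+$ at stage $1$ is $1+s$, and (9) and (11) give the bound on the gains.

*Part (b).* Take $\eta^2=3(3s)^{2^d-1}$, which is at most $3/8$. Then (9) gives

$$\kappa-1\le\eta^2\Big(\frac s3+\frac1{1+s}\Big)\le\eta^2\Big(1-\frac s2\Big).\tag{14}$$

By (11), $\|K^b-K^*\|^2\le\eta^2$.

Let $(Q,R)$ be any admissible cost consistent with $K^b$. By hypothesis, round $1$ has inputs along both $b_+$ and $b_-$. Let $\bar r$ be the mean of their weights. For $\lambda\in\mathbb R$, consider the following trajectory from $x_0=0$.

1. In round $1$, move the state from $0$ to $\lambda e_3$. By (12), this contributes $\lambda^2\bar r$. The map $C'$ sends this vector to $\lambda e_5$, which is fixed by $C$ and orthogonal to all input directions.
2. At the last stage of round $d-1$, add $e_1$ to the state. This contributes $1$. If $d=2$, it happens in round $1$, and the contributions add because $e_1\perp b_\pm$.
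3. At all other stages $t\le T-2$, take $x_{t+1}=C_tx_t$, which contributes $0$. Then $x_{T-1}=e_2+\lambda e_5$. Choose the last input to attain (13).

Since $H_{K^b}(R)\succeq0$, we obtain

$$\lambda^2\bar r+1-(1+\eta\lambda)^2/\kappa\ge0.$$

The choice $\lambda=\eta/\bar r$ gives $\kappa\ge1+\eta^2/\bar r$. With (14), this yields $1/\bar r\le1-s/2$, so $\bar r\ge1+s/2$.

The bounds on the data follow from the construction, (8), $V_k\preceq2I$ and $\eta^2\le3/8$. ∎

### D. Lower bound from finite trajectories

As in [6], the learner observes $n$ independent trajectories, with exact states and noisy inputs $u^i_t+\nu^i_t$. We take $x_0$, $w_t$ and $\nu_t^i$ to be independent standard Gaussian vectors. The test uses one fixed game and a nearby alternative, in the spirit of [15].

**Theorem 3.** *Fix $s\in(0,1/6]$, $\delta\in(0,1/4)$, and any estimator of the weights of player 1.*

*(a) Suppose that, in both the base game and the game of Theorem 2(a), its distance from the true weights is less than $s/2$ with probability at least $1-\delta$. Then*
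$$n\ge\frac1T\,(3s)^{-2^{d+1}}\log\frac1{4\delta}.$$

*(b) Assume the hypotheses of Theorem 2(b). Suppose that, in both the base game and the game of Theorem 2(b), with probability at least $1-\delta$ it is at distance less than $s/4$ from the weights of some admissible cost consistent with the true gains. Then*
$$n\ge\frac1{3T}\,(3s)^{-(2^d-1)}\log\frac1{4\delta}.$$

For $n_u\in\{2,3\}$, the power of $1/s$ in part (a) is the one given by Theorem 1. Part (b) accepts every admissible explanation of the policy, so its lower bound is not caused by non-uniqueness of the cost.

*Proof.* In each part, the two games give the same law to the data up to $x_{T-1}$. Their last gains differ by a matrix $\Delta$ of rank at most one. Given $x_{T-1}$, the last observed input and $x_T$ are Gaussian with identity covariance. Their means differ by $\Delta x_{T-1}$ and $B_{T-1}\Delta x_{T-1}$, up to sign.

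Since $\|F_t\|\le1$ for $t\le T-2$, we have $\mathbb E\,x_{T-1}x_{T-1}^\top\preceq TI$. The relative entropy between the two laws of the sample is therefore at most

$$n\,\mathbb E\|\Delta x_{T-1}\|^2\le nT\|\Delta\|^2.$$

By Theorem 2, the success events for the two games are disjoint. The Bretagnolle–Huber inequality [16, Ch. 2] states that $\mathbb P(\mathcal A^c)+\mathbb P'(\mathcal A)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ for every event $\mathcal A$. Hence $2\delta\ge\frac12e^{-nT\|\Delta\|^2}$. Substituting the bounds on $\|\Delta\|$ from Theorem 2 completes the proof. ∎

## V. Case Study

Take two inputs per player, $s=1/6$ and $\delta=0.05$. The task in Theorem 3(b) is then to find, to within $1/24$, the input weights of any admissible cost that reproduces the gains. Table I evaluates the bound. The horizon $T=20$ is the one used in the numerical example of [6].

**Table I.** Trajectories required by Theorem 3(b), rounded down.

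| $T$ | 10 | 12 | 14 | 20 |
|---|---|---|---|---|
| $n\ge$ | $10^3$ | $9\cdot10^7$ | $3\cdot10^{17}$ | $10^{152}$ |

The base game has simple data. Its input weights are identity matrices, and at the first stage of rounds $3,\dots,d$ its state cost is $\frac34(z_3^2+z_4^2)$.

## VI. Conclusion

For positive semidefinite state weights and normalized diagonal input weights, identifiability gives only Hölder stability. With two or three inputs per player, the worst-case exponent is exactly $2^{-\lceil(n_u-1)(T-2)/2\rceil}$. One player already attains it, and coupling between players cannot make it worse. Linear error bounds such as those in [6], [7] therefore need a restriction on the costs, for example polyhedral constraints or positive definite state weights.

Our lower bounds concern particular games and make no claim about generic ones. For $n_u\ge4$, we have only placed the worst-case exponent between $2^{-\bar d}$ and $2^{-(T-2)}$.

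## Appendix A: Proof of Lemma 1

Suppose that $\mathcal G\neq\emptyset$ and that every certificate for $\mathcal G$ has empty support. We construct an admissible consistent cost with $R\ne I$, contradicting identifiability.

*A direction.* Let $\mathcal U_0$ consist of the $y\in\mathcal U$ such that $y$ and $Wy$ vanish on $\mathcal G$. Let $\mathcal U_1$ be its orthogonal complement in $\mathcal U$.

Suppose that $Y$ has columns in $\mathcal U_1$ and that $\operatorname{tr}(Y^\top h(E)Y)=0$ for all $E\in\mathcal E(\mathcal G)$. Then $Y$ is a certificate. Its support is empty, so its columns lie in $\mathcal U_0$, and $Y=0$. Thus no nonzero positive semidefinite matrix on $\mathcal U_1$ is orthogonal to all $h(E)$. By separation, some nonzero $E\in\mathcal E(\mathcal G)$ makes $h(E)$ positive definite on $\mathcal U_1$. If $\mathcal U_1=\{0\}$, take any nonzero $E\in\mathcal E(\mathcal G)$.

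On the space of all $(x_0,u)$, consider the forms

$$q=\|x_0\|^2+\sum_{t=1}^T\|x_t\|^2_{Q^*_t},\qquad q'=y^\top Ey-v^\top Ev.$$

The form $q$ is positive semidefinite, with kernel $\{x_0=0,\ y\in\mathcal U\}$. On the subspace $\{x_0=0,\ y\in\mathcal U_0\}$ we have $Ey=Ev=0$, so this subspace is annihilated by both bilinear forms. Modulo it, $q'$ is positive definite on $\ker q$. Therefore $q+\lambda q'\succeq0$ for small $\lambda>0$. Fix such a $\lambda$ with $R=I+\lambda E\succ0$.

*A cost that may be indefinite.* Define the symmetric matrices

$$\tilde P_{t+1}=P^*_{t+1}+\lambda L_t^\top E_t\Gamma_t^\dagger L_t.$$

They satisfy $B_t^\top\tilde P_{t+1}=R_tL_t$. Define $\tilde Q_t$ so that (1) holds for $(\tilde Q,R,\tilde P)$. By (2) and (3), the sum $\sum_tx_t^\top\tilde Q_tx_t$ differs from $q+\lambda q'$ by a quadratic form in $x_0$. It is therefore bounded below in $u$ for each $x_0$.

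*Making the cost convex.* We use the storage function construction of Willems [17]. Each $\bar A_t=(I+B_tL_t)F_t$ is invertible, since $\det(I+B_tL_t)=\det(I+\Gamma_t)>0$. Hence every state is reached at every time from some $x_0$. The infima

$$\Xi_t(z)=\inf_{u_t,\dots,u_{T-1}}\Big\{\sum_{\tau=t}^Tx_\tau^\top\tilde Q_\tau x_\tau:\ x_t=z\Big\},\qquad Z_{t-1}(z)=\inf_u\,\Xi_t(z+B_{t-1}u)$$

are thus finite for $t\in[T]$, and they are quadratic forms. They satisfy

$$Z_{t-1}\preceq\Xi_t,\qquad Z_tB_t=0,\qquad \Xi_T=\tilde Q_T,\qquad \Xi_t=\tilde Q_t+\bar A_t^\top Z_t\bar A_t\quad(t<T).$$

Put $Q_t=\Xi_t-Z_{t-1}\succeq0$ and $P_t=\tilde P_t-Z_{t-1}$. Since $Z_tB_t=0$, we have $B_t^\top P_{t+1}=R_tL_t$ and $F_t^\top Z_tF_t=\bar A_t^\top Z_t\bar A_t$. Hence $(Q,R,P)$ satisfies (1). This cost is admissible and has $R\ne I$. ∎

## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Take a certificate from Lemma 1. We are done unless its support is one group consisting of one input $j$. In that case, its columns and their images under $W$ vanish on $\mathcal G\setminus\{j\}$.

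Map the column span to $\mathbb R^2$ by $y\mapsto(y_j,(Wy)_j)$. The image is either $\mathbb R^2$ or, by (5), the line through $(1,1)$ or $(1,-1)$. So the span contains a vector $\bar y$ with $\bar y_j=1$ and $(W\bar y)_j=\theta\in\{1,-1\}$.

By Lemma 1, the set $\mathcal G\setminus\{j\}$ has a certificate with nonempty support. Replace each of its columns $y$ by

$$y'=y-\tfrac12\big(y_j+\theta(Wy)_j\big)\,\bar y.$$

This changes neither $y$ nor $Wy$ on $\mathcal G\setminus\{j\}$, and it gives $(Wy')_j=-\theta y'_j$. The new columns, together with $\bar y$, form a certificate for $\mathcal G$. Its support contains $j$ and at least one other group. ∎

*Proof of Lemma 3.* Let $Y$ be the certificate. Then $H_0Y=0$, and $\operatorname{tr}(Y^\top h(E)Y)=0$ by (5). The matrix $M=H_0+h(E)+\mu I$ is positive semidefinite, so

$$\|MY\|_F^2\le\|M\|\operatorname{tr}(Y^\top MY)=\mathcal O(\mu).$$

Thus $h(E)Y=\mathcal O(\sqrt\mu)$. It remains to show that $h(E)Y=0$ implies $EY=0$ for $E\in\mathcal E(\mathcal G)$. The linear map $E\mapsto EY$ then factors through $E\mapsto h(E)Y$, so $EY=\mathcal O(\sqrt\mu)$, which is the claim.

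Suppose that $EY=W^\top EWY$. By (5), $\|EY\|_F=\|EWY\|_F$. The contraction $W^\top$ therefore preserves the norm of $EWY$, so $WW^\top EWY=EWY$. That is,

$$WEY=EWY.$$

If $EY\ne0$, choose a group $g$ at the earliest stage where $EY$ is nonzero, with $(EY)_g\ne0$. Strict causality gives $(WEY)_g=0$. However, (5) gives $\|(EWY)_g\|_F=\|(EY)_g\|_F>0$, a contradiction. ∎

## Appendix C: Proof of Lemma 4

*Convexity and ranks.* For $2\le k\le d$, expansion gives

$$\begin{aligned}V_{k-1}(z)-V_k(Cz)={}&\Big[p_kz_1^2-\beta_kz_1z_3+\big(r_{k-1}-\tfrac{a_k}4\big)z_3^2\Big]\\&+\Big[(a_{k-1}-r_k)z_2^2+2\beta_{k-1}z_2z_4+\big(\tfrac34-p_{k-1}\big)z_4^2\Big].\end{aligned}$$

The definitions in (7) are equivalent to

$$p_k(4r_{k-1}-a_k)=\beta_k^2,\qquad(a_{k-1}-r_k)\big(\tfrac34-p_{k-1}\big)=\beta_{k-1}^2.$$

Each bracket thus has zero determinant and a positive last coefficient, so it is positive semidefinite of rank one.

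The map $C'$ first exchanges $z_3$ and $z_5$ and then applies $C$. The form $V_1$ is invariant under this exchange, because $r_1=1+s$. Hence the state weight of round $2$ is also positive semidefinite of rank two.

For $k=1$, the difference is the first bracket with $r_0=1$, plus $(1-s)z_2^2+\frac34z_4^2+(1-s)z_5^2$. It is positive semidefinite of rank four. By the Cauchy–Schwarz inequality and the definition of $\kappa$, so is $Q_{T-1}$. Finally, $Q_T\succeq0$ has rank one.

*The last gain.* Let $c=1/(2\kappa-1)$. With $x_{T-1}=z$, the last stage minimizes

$$c\big(\sqrt2\,f^\top z+\mathbf 1^\top u/\sqrt{n_u}\big)^2+\|u\|^2.$$

Since $c/(1+c)=1/(2\kappa)$, the minimizer is $u=-\mathbf 1f^\top z/(\kappa\sqrt{2n_u})$, and the minimum is $(f^\top z)^2/\kappa$. This gives $K_{T-1}$, $S_{T-1}$ and $P_{T-1}=V_d$. The matrix $F_{T-1}$ is invertible, because $A_{T-1}=(I+\Pi_{T-1}Q_T)F_{T-1}$ and $A_{T-1}$ is invertible.

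*The earlier gains.* Let stage $t$ lie in round $k\le d$, and suppose that $P_{t+1}=V_k$. Then $B_t^\top V_k=R_tB_t^\top$, and $V_k$ commutes with $\Pi_t$. The gain $K_t=B_t^\top C_t/\sqrt2$ gives the invertible closed loop $F_t=\Lambda_t^{-1}C_t$, and

$$B_t^\top V_kF_t=R_tB_t^\top C_t/\sqrt2=R_tK_t.$$

Since $\Lambda_t^{-2}=I-\Pi_t/2$ and $B_tR_tB_t^\top=\Pi_tV_k$, we obtain

$$S_t=C_t^\top\big(V_k\Lambda_t^{-2}+\tfrac12\Pi_tV_k\big)C_t=C_t^\top V_kC_t.$$

For $t\ge1$, the matrix $P_t=Q_t+S_t$ therefore equals $V_k$ at a second stage and $V_{k-1}$ at a first stage. Backward induction establishes (1) at every stage. ∎
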